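# A note on the size of exact formulations for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex hull of the feasible set of a linear program with $n$ variables in $[0,1]$, $m$ covering rows with nonnegative data, and at most $K$ nonzero variables, where $m$ and $K$ are fixed. For $m\ge2$ and $K\ge3m+2$ we construct instances whose hull needs $\Omega(n^{\lceil (K+m)/2\rceil})$ inequalities, even with auxiliary variables. This is tight up to logarithmic factors. With binary variables, the exponent $\lceil K/2\rceil$ suffices for every $m$. We also show that one row is an exception: for polynomially bounded integer coefficients and every $K\ge2$, the worst-case exponent of the continuous hull is $\lceil K/2\rceil$. For such data, all critical-set, lifted surrogate and other single-row inequalities are therefore implied by one formulation of size $n^{\lceil K/2\rceil+o(1)}$.

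*Keywords:* Cardinality constraint; Polyhedral combinatorics; Extended formulation; Nonnegative rank; Lower bound

## 1. Introduction

Write $[t]=\{1,\dots,t\}$ and $N=[n]$. An instance of the *cardinality-constrained linear programming problem* (CCLP) asks for the maximum of a linear function subject to

$$\sum_{j\in N}a_{ij}x_j\ge b_i,\qquad i\in[m],\tag{1}$$

$$0\le x_j\le1,\qquad j\in N,\tag{2}$$

$$|\operatorname{supp}(x)|\le K.\tag{3}$$

Portfolio selection is a standard application (Bienstock, 1996). Two assumptions are in force throughout.

**Assumption 1.** All $a_{ij}$ and $b_i$ are nonnegative.

**Assumption 2.** The integers $m\ge1$ and $K\ge2$ are fixed, and $n$ is large. Implicit constants depend only on $m$ and $K$.

Let $S$ be the set defined by (1)–(3), and let $P=\operatorname{conv}(S)$. Let $P_i$ be the hull obtained when only row $i$ of (1) is kept.

Bienstock (1996) found the critical-set inequalities for $P_i$. Kozyreff and de Farias (2015) generalized them and added the lifted surrogate inequalities. The packing version of $P_i$ is treated by de Farias and Nemhauser (2003), and cuts from the simplex tableau by Kim, Tawarmalani, and Richard (2019).

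We ask how large a linear program must be to carry this approach to its end, that is, to describe $P_i$ or $P$ exactly. We allow auxiliary variables. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Enumerating supports gives $\operatorname{xc}(P)=O(n^K)$.

The closest lower bounds concern binary variables. Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) proved superpolynomial bounds for knapsack polytopes, and Pelleriti and Pokutta (2026) reached $2^{\Omega(n)}$. Grouping items into $K$ blocks turns the last result into a bound $n^{\Omega(K)}$, with an unspecified constant in the exponent. Gajarský, Hliněný, and Tiwary (2018) use such a grouping for stable sets of bounded size. In a different model, Erickson (1999) proved an $\Omega(n^{\lceil K/2\rceil})$ bound for $K$-SUM against $K$-linear decision trees.

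Our main result determines the exponent for several rows.

**Theorem 1.** *Let $m\ge2$ and $K\ge3m+2$. For every large $n$ there is an instance, with positive integer data bounded by a polynomial in $n$, such that*
$$\operatorname{xc}(P)=\Omega\big(n^{\lceil (K+m)/2\rceil}\big).$$
*Every instance satisfies $\operatorname{xc}(P)=O\big(n^{\lceil (K+m)/2\rceil}\log^{2m+1}n\big)$.*

The hull of the binary points of $S$ always has exponent at most $\lceil K/2\rceil$ (Proposition 2). So Theorem 1 cannot be obtained from a face with binary vertices. The additional $m/2$ is caused by the at most $m$ fractional coordinates of a vertex.

For $m=1$ and even $K$, the formula of Theorem 1 would predict the exponent $K/2+1$. For integer data of moderate size, this prediction is wrong.

**Theorem 2.** *Let $m=1$. If the coefficients of the row are integers not exceeding $a_{\max}$, then*
$$\operatorname{xc}(P)\le n^{\lceil K/2\rceil}\,2^{O(\sqrt{\log n})}\log(a_{\max}+2).$$
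*For every large $n$, some instance with polynomially bounded positive integer data has $\operatorname{xc}(P)=\Omega(n^{\lceil K/2\rceil})$.*

The point of Theorem 2 is its upper bound. Its lower bound is a by-product of the proof of Theorem 1.

For $T\subseteq N$ we write $x(T)=\sum_{j\in T}x_j$, and $\chi^T$ is the incidence vector of $T$. Unit vectors are denoted by $e_j$, and $z_+=\max(z,0)$. For subsets of $N$ we set $\max\emptyset=0$ and $\min\emptyset=n+1$.

Section 2 proves the general upper bound, and Section 3 improves it for one row. Section 4 develops a random labelling of integer vectors, which Section 5 uses to prove the lower bounds. Section 6 draws conclusions and lists what remains open.

## 2. Splitting the support

We say that a family of nonnegative functions *generates* each of its nonnegative linear combinations. For a finite set $V\subseteq P$, let $\operatorname{rk}(V)$ be the least number of nonnegative functions on $V$ that generate the restriction to $V$ of every affine function nonnegative on $P$. This number is monotone in $V$ and subadditive under unions. The factorization theorem of Yannakakis (1991) states that, for any polytope $P$,

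$$\operatorname{xc}(P)\le\operatorname{rk}(V)\le\operatorname{xc}(P)+1\quad\text{if $V$ contains all vertices of $P$.}\tag{4}$$

Also, $\operatorname{xc}(Q)\le\operatorname{xc}(P)$ for every face $Q$ of $P$.

This section combines the meet-in-the-middle idea of Horowitz and Sahni (1974) with the following standard decomposition (Bentley, 1980).

**Proposition 1.** *Let $|\mathcal A|+|\mathcal B|\le s$. Consider the pairs $(A,B)\in\mathcal A\times\mathcal B$ that satisfy $g$ given comparisons $\varphi_k(A)\le\psi_k(B)$, any of which may be strict. These pairs form a union of products $\mathcal A_\nu\times\mathcal B_\nu$ with $\sum_\nu(|\mathcal A_\nu|+|\mathcal B_\nu|)\le s\lceil\log_2s\rceil^g$.*

**Proof.** Order the disjoint union of $\mathcal A$ and $\mathcal B$ so that the first comparison holds iff $A$ precedes $B$. Take the product of the members of $\mathcal A$ in the first half with the members of $\mathcal B$ in the second half, and recurse on both halves. Each element occurs in at most $\lceil\log_2s\rceil$ products. Repeat inside each product for the next comparison. □

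**Proposition 2.** *A vertex of $P$ has at most $m$ fractional coordinates. The set $V_f$ of vertices with exactly $f$ of them satisfies*
$$\operatorname{rk}(V_f)=O\big(n^{\lceil (K+f)/2\rceil}\log^{2m+1}n\big).$$
*The bound for $f=0$ also holds for the extension complexity of $\operatorname{conv}(S\cap\{0,1\}^n)$.*

**Proof.** A vertex $x$ of $P$ is also a vertex of the polytope obtained from (1) and (2) by fixing the zero coordinates of $x$. Let $Z$ be its set of fractional coordinates and $f=|Z|$. Then some $f$ rows of (1) are tight at $x$ and nonsingular on $Z$. In particular, $f\le m$.

Fix $Z$, these rows, and the number $t\le K-f$ of coordinates equal to 1. There are $O(n^f)$ choices. For each $t$-set $T\subseteq N\setminus Z$, exactly one point equals $\chi^T$ outside $Z$ and makes the chosen rows tight. It depends affinely on $\chi^T$. It lies in $S$ iff $\chi^T$ satisfies $2f+(m-f)\le2m$ linear inequalities.

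Write $T=T_1\cup T_2$ with $|T_1|=\lceil t/2\rceil$ and $\max T_1<\min T_2$. The feasible pairs $(T_1,T_2)$ are given by at most $2m+1$ comparisons, so Proposition 1 applies with $s=O(n^{\lceil t/2\rceil})$.

On each product, an affine function that is nonnegative on these points has the form $F_1(T_1)+F_2(T_2)$. After moving a constant from one term to the other, both terms are nonnegative. Hence $|\mathcal A_\nu|+|\mathcal B_\nu|$ indicator functions generate it. Summing over the products and the choices gives the bound.

For $f=0$ the argument covers all binary points of $S$ and uses nonnegativity only there. The last claim now follows from (4). □

With (4), this proves the upper bound of Theorem 1, in fact for all $m$ and $K$.

## 3. One row

With one row, a fractional variable can be replaced by any unused variable with a larger coefficient. This will let us sort the slopes that occur in a slack matrix. We first show that sorted slopes need almost linearly many generators.

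**Definition 1.** For $i\in[s]$ and $0\le k\le s$, the *hinge matrix* $M_{i,k}$ of order $s$ is
$$M_{i,k}(t,j)=\begin{cases}(t-i)_+&\text{if }j\le k,\\ (i-t)_+&\text{if }j>k,\end{cases}\qquad t,j\in[s].$$
Let $\Gamma(s)$ be the least number of nonnegative matrices that generate all of them.

**Proposition 3.** $\Gamma(s)\le s\,2^{O(\sqrt{\log s})}$.

**Proof.** We show that, for positive integers $R$ and $h$,

$$\Gamma(Rh)\le4R\,\Gamma(h)+3R^2h.\tag{5}$$

Write $t=\mu h+t'$ and $j=\nu h+j'$ with $t',j'\in[h]$. This cuts the matrix into $R^2$ boxes $(\mu,\nu)$. Group the boxes into at most $4R$ classes, according to $\mu+\nu$ and the parity of $\mu$. We use two kinds of generators.

* For each class and each of the $\Gamma(h)$ generators of order $h$, take the matrix that carries a copy of this generator on every box of the class and is zero elsewhere.
* For each box, take the indicator of each of its rows. For each of its columns, take the two functions $t'-1$ and $h-t'$ on that column of the box. These $3h$ matrices generate, on the box, every nonnegative function of $t$ alone and every nonnegative function that is affine in $t$ for each $j$.

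Let $i=\mu_0h+i'$ and $k=\nu_0h+k'$, where $(\mu_0,\nu_0)$ is a box, $i'\in[h]$ and $0\le k'\le h$. On this box, $M_{i,k}$ equals the hinge matrix $M_{i',k'}$ of order $h$. Using the first kind of generator, subtract a copy of $M_{i',k'}$ from every box in the class of $(\mu_0,\nu_0)$. We check that the second kind generates the remainder.

On $(\mu_0,\nu_0)$ the remainder is zero. On a box outside the class it is $M_{i,k}$. This is affine in $t$ for each $j$ if $\mu\ne\mu_0$, and it depends only on $t$ if $\nu\ne\nu_0$.

Any other box of the class has $\mu-\mu_0=\nu_0-\nu$ and $|\mu-\mu_0|\ge2$. There $M_{i,k}(t,j)=|t-i|>h$, and the remainder is
$$\big(|t-i|-\max(t',i')\big)+\begin{cases}i'&\text{if }j'\le k',\\ t'&\text{if }j'>k'.\end{cases}$$
The first term is a nonnegative function of $t$. The second is nonnegative and affine in $t$ for each $j$. This proves (5).

Since $\Gamma(1)=0$, induction gives $\Gamma(R^e)\le(4^e-1)R^{e+1}$. Take $e=\lceil\sqrt{\log_2s}\,\rceil$ and $R=2^e$. As $\Gamma$ is nondecreasing, $\Gamma(s)\le2^{e^2+3e}$. □

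**Proposition 4.** *Let $0\le u_1\le\dots\le u_s$ be integers. Then $s\,2^{O(\sqrt{\log s})}\log(u_s+2)$ nonnegative matrices generate every nonnegative $s\times s$ matrix of the form*

$$F(t,j)=\alpha_t+\beta_j-u_t\gamma_j,\qquad\gamma_1\le\dots\le\gamma_s.\tag{6}$$

**Proof.** Let $\phi(\zeta)=\max_t(u_t\zeta-\alpha_t)$ and $\psi_t(\zeta)=\phi(\zeta)-u_t\zeta+\alpha_t$. Each $\psi_t$ is nonnegative, convex and piecewise linear. Integrating its derivative from a minimizer to $\gamma_j$ gives
$$F(t,j)=\big(\beta_j-\phi(\gamma_j)\big)+\min\psi_t+\int_{\gamma_j}^{\infty}\big(u_t-\phi'(\zeta)\big)_+d\zeta+\int_{-\infty}^{\gamma_j}\big(\phi'(\zeta)-u_t\big)_+d\zeta .$$
The first term equals $\min_tF(t,j)\ge0$. So the first two terms are generated by the $2s$ indicators of rows and columns.

For all but finitely many $\zeta$ we have $\phi'(\zeta)=u_i$ for some $i$. With $k=|\{j:\gamma_j<\zeta\}|$, the integrand at $\zeta$ is $(u_t-u_i)_+$ for $j\le k$ and $(u_i-u_t)_+$ for $j>k$. Call this matrix $M^u_{i,k}$. The sum of the two integrals is thus a nonnegative combination of the matrices $M^u_{i,k}$.

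Expand each gap $u_{t+1}-u_t$ in binary. Let $u^e_t\in[s]$ be one plus the number of gaps before position $t$ whose bit $e$ is 1. Each sequence $u^e$ is nondecreasing, so
$$M^u_{i,k}(t,j)=\sum_e2^e\,M_{u^e_i,\,k}(u^e_t,j).$$
Apply Proposition 3 to each of the $O(\log(u_s+2))$ bits. □

**Example 1.** The order of the slopes in (6) is essential. Let $u_t=t$. For $i\in[s-1]$ and $k\in[s]$, let $F_{i,k}(t,j)$ be $(t-i)_+$ if $j=k$ and $(i-t)_+$ otherwise. These matrices have the form (6), except that the slopes are unsorted. We have $F_{i,k}(i+1,k)=1$, while $F_{i,k}(i'+1,k')\,F_{i',k'}(i+1,k)=0$ whenever $(i,k)\ne(i',k')$. So no generator serves two of these entries, and $s(s-1)$ generators are needed.

**Proof of the upper bound in Theorem 2.** Write the row as $a^\top x\ge b$. Proposition 2 takes care of the binary vertices. Every other vertex has the form
$$x^{T,j}=\chi^T+\frac{b-a(T)}{a_j}\,e_j,\qquad|T|\le K-1,\quad j\notin T,\quad0<b-a(T)<a_j,$$
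and all such points lie in $S$.

A uniformly random subset of $N$ contains $j$ and misses $T$ with probability at least $2^{-K}$. As in color-coding (Alon, Yuster, & Zwick, 1995), there are therefore $O(\log n)$ sets $Z$ such that each pair $(T,j)$ has $j\in Z$ and $T\cap Z=\emptyset$ for one of them. Fix $Z$ and $t=|T|$, and consider the corresponding points.

Let $F(x)=\pi_0+\pi^\top x$ be nonnegative on $P$. For $j\in Z$ with $a_j>0$, put
$$\gamma_j=\min\{\pi_k/a_k:\ k\in Z,\ a_k\ge a_j\}.$$
This is nondecreasing in $a_j$, whatever $F$ is. Now
$$F(x^{T,j})=(\pi_j-\gamma_ja_j)\,x^{T,j}_j+\big[\pi_0+\pi(T)+\gamma_j(b-a(T))\big].$$
The first term is generated by the coordinate functions $x_k$, $k\in Z$. The bracket equals $F(x^{T,k})$ for an index $k$ attaining $\gamma_j$, so it is nonnegative.

Split $T=T_1\cup T_2$ as in Proposition 2. There are $O(n^{\lceil K/2\rceil})$ sets $T_1$. There are also $O(n^{\lceil K/2\rceil})$ pairs $(T_2,j)$, because $\lfloor t/2\rfloor+1\le\lceil K/2\rceil$. Apply Proposition 1 to the three comparisons $\max T_1<\min T_2$ and $0<b-a(T)<a_j$.

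In each product, order the sets $T_1$ by $u=a(T_1)\le Ka_{\max}$ and the pairs $(T_2,j)$ by $a_j$. The bracket then has the form (6). Apply Proposition 4 to each product, sum over the products and over $Z$ and $t$, and use (4). □

## 4. Random labels

From now on, either $m\ge2$ and $K\ge3m+2$, in which case we put $f=m$, or $m=1$, in which case we put $f=0$. The hard vertices will have $f$ fractional coordinates. Let $r=\lfloor(K-f)/2\rfloor$. In both cases,

$$K\le3r,\qquad f\le r,\qquad K-f\le2r+1,\qquad K-r=\lceil(K+f)/2\rceil.\tag{7}$$

The hard vertices will be indexed by integer vectors $y$ that satisfy $r$ linear equations. For each $y$ we want a valid inequality that is slack at $y$ and almost tight at many other $y'$. Its coefficients will depend on labels attached to the coordinates of $y'-y$. Nothing in this section depends on $n$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|v\|$ be the largest distance from a coordinate of $v$ to an integer. For $I\subseteq[K]$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. The next proof uses a genericity property of the kind that defines higher-order MDS codes (Brakensiek, Gopi, & Makam, 2022).

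**Proposition 5.** *There are an integer $r\times K$ matrix $H$ and a positive integer $\Delta$ with the following property. Let $u\in\mathbb T^K$ be nonzero, with $Hu=0$ and $\Delta u_i\ne0$ for all $i\in\operatorname{supp}(u)$. Then $\operatorname{supp}(u)$ is partitioned into one or two sets, its pieces, each of size more than $r$, such that a set $I\subseteq\operatorname{supp}(u)$ satisfies $Hu_I=0$ iff it is a union of pieces.*

**Proof.** We choose $H$ so that:

(a) any $r$ columns are linearly independent;

(b) for any four disjoint sets $I_1,\dots,I_4$ of columns, the four spans have only $0$ in common.

Given (a), it suffices to have (b) when all $|I_k|\le r$. In that case (b) holds if the map $v\mapsto(Hv_{I_1}-Hv_{I_k})_{k=2,3,4}$ is injective on vectors supported on $\bigcup I_k$. Since $\sum_k(r-|I_k|)\ge4r-K\ge r$, there are sets $R_k\subseteq[r]$ with $|R_k|=|I_k|$ and $\bigcap R_k=\emptyset$. The map is injective when the columns in $I_k$ are the unit vectors indexed by $R_k$. So each of the finitely many requirements follows from the nonvanishing of a nonzero polynomial in the entries of $H$. Some integer matrix meets them all.

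For $W\subseteq[K]$ and a family $\mathcal I$ of subsets of $W$, consider the system
$$v_i=0\quad(i\notin W),\qquad Hv_I=0\quad(I\in\mathcal I).$$
There are finitely many such systems. Choose $\Delta$ so that, whenever one of them implies $v_i=0$ over $\mathbb R$, the form $\Delta v_i$ is an integer combination of its left-hand sides.

Now let $W=\operatorname{supp}(u)$ and $\mathcal I=\{I\subseteq W:Hu_I=0\}$. Since $u$ solves this system in $\mathbb T$, the system implies $v_i=0$ over $\mathbb R$ for no $i\in W$. By (a), every nonempty member of $\mathcal I$ has more than $r$ elements.

The family $\mathcal I$ contains $W$ and is closed under complements in $W$. It remains to show that it has at most four members. Otherwise, some $I,J\in\mathcal I$ cut $W$ into the parts $I\cap J$, $I\setminus J$, $J\setminus I$ and $W\setminus(I\cup J)$, at least three of which are nonempty. For a real solution $v$, the images under $H$ of its four parts agree up to sign. By (b) they vanish. Some nonempty part has at most $K/3\le r$ elements, and $v$ vanishes on it by (a). This is a contradiction. □

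Let $U$ be the set of nonzero $u\in\mathbb T^K$ with $Hu=0$ and $\|\Delta u_i\|\ge1/(4K)$ for all $i\in\operatorname{supp}(u)$. The kernel of $H$ in $\mathbb T^K$ is closed. So for each $u\in U$ we can choose $\varepsilon_u>0$ such that $2\varepsilon_u<\|u_i\|$ for all $i\in\operatorname{supp}(u)$ and, for all $I\subseteq\operatorname{supp}(u)$,

$$Hv=0\ \text{ and }\ \|v-u_I\|<\varepsilon_u\quad\Longrightarrow\quad Hu_I=0.\tag{8}$$

The members of $U$ with a given support form a compact set. Hence there is a finite set $U_0\subseteq U$ such that every $v\in U$ satisfies $\|v-u\|<\varepsilon_u/2$ for some $u\in U_0$ with the same support.

**Definition 2.** A piece is *mixed* if it meets $[f]$, and *integral* otherwise. A *type* $\tau$ is a vector $u^\tau\in U_0$ with a sign on each of its pieces, in one of the five patterns below. The table also assigns a triple $(\delta,\gamma,\omega)$ to each piece, for use in Section 5. We write $\varepsilon_\tau$ for $\varepsilon_{u^\tau}$.

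| One piece | $(\delta,\gamma,\omega)$ | Other piece | $(\delta,\gamma,\omega)$ |
|---|---|---|---|
| integral, $+$ | $(0,0,1)$ | none | |
| mixed, $+$ | $(0,1,1)$ | none | |
| mixed, $+$ | $(0,1,1)$ | either kind, $-$ | $(1,0,0)$ |
| integral, $+$ | $(0,0,1)$ | mixed, $+$ | $(0,0,0)$ |
| mixed, $-$ | $(1,1,\frac12)$ | mixed, $-$ | $(1,1,\frac12)$ |

By (7), every piece $I$ has $\max I>f$. Moreover, even among pieces of different vectors, no three are pairwise disjoint and no two integral ones are disjoint. It follows that, for any signs on the pieces of $u\in U_0$, either these signs or their opposites form a type.

We now use random dilations modulo 1, as Erdős (1965) did for sum-free sets. Let $g$ be a positive integer, fixed in Proposition 7, and let $L=Kg+1$. For each type $\tau'$ and each $k\in[L]$, draw $\theta_{\tau',k}\in\mathbb T$ uniformly and independently. Put $v^{\tau,\tau'}=u^\tau$ if $\tau'=\tau$, and $v^{\tau,\tau'}=0$ otherwise. This pattern, with one active block, is modelled on unique disjointness (see Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015).

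**Definition 3.** Let $i\in[K]$ and let $z$ be a nonzero integer. The pair $(i,z)$ has *label* $\tau$ if:

(i) $i$ lies in a piece $I$ of $\tau$, and if $i=\max I$ then $z$ has the sign of $I$;

(ii) $\|\theta_{\tau',k}\,z-v_i^{\tau,\tau'}\|<\varepsilon_{\tau'}$ for all but at most $g$ indices $(\tau',k)$.

A vector $d\in\mathbb Z^K$ with $Hd=0$ is *labelled* if every pair $(i,d_i)$ with $d_i\neq0$ has a label. It is *pure* if these pairs all have the same label $\tau$ and $\operatorname{supp}(d)=\operatorname{supp}(u^\tau)$.

**Proposition 6.** *For every outcome of the draw, a pair has at most one label. If $d$ is labelled, then for each $\tau$ the set $I$ of coordinates of $d$ with label $\tau$ is a union of pieces of $\tau$, possibly empty.*

**Proof.** Suppose that $(i,z)$ has label $\tau$ and another label. Since $L>2g$, some index $(\tau,k)$ is exceptional for neither. Then $\theta_{\tau,k}z$ is within $\varepsilon_\tau$ of both $u_i^\tau$ and $0$. This contradicts $2\varepsilon_\tau<\|u^\tau_i\|$.

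Since $L>Kg$, some index $(\tau,k)$ is exceptional for no coordinate of $d$. Then $v=\theta_{\tau,k}d$ satisfies $Hv=0$ and $\|v-u^\tau_I\|<\varepsilon_\tau$. Apply (8) and Proposition 5. □

Call $y$ *isolated* in a set $Y\subseteq\mathbb Z^K$ if $y\in Y$ and no difference $y'-y$ with $y'\in Y$ is pure.

**Proposition 7.** *The constant $g$ can be chosen so that, for every finite $Y\subseteq\mathbb Z^K$ on which $Hy$ is constant, the expected number of isolated elements of $Y$ is $O(1)$.*

**Proof.** We show that every nonempty such $Y$ has an element that is isolated with probability $O(|Y|^{-2})$. When this element is removed, the other isolated elements stay isolated. The proposition then follows by induction, because $\sum_tt^{-2}$ converges. We may assume that $|Y|$ is large.

*Step 1: single vectors.* Let $d\ne0$ be an integer vector with $Hd=0$, and let $\theta$ be uniform in $\mathbb T$. For $d_i\ne0$, the event $\|\Delta\theta d_i\|<1/(4K)$ has probability $1/(2K)$. So with probability at least $1/2$, the vector $\theta d$ lies in $U$ and has the support of $d$. Hence, for a constant $p_0\in(0,1)$, some $u\in U_0$ satisfies

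$$\operatorname{supp}(u)=\operatorname{supp}(d),\qquad\Pr(\|\theta d-u\|<\varepsilon_u/2)\ge p_0.\tag{9}$$

Say that $d$ *fits* $\tau$ if (9) holds for $u=u^\tau$ and $d_{\max I}$ has the sign of $I$ for each piece $I$ of $\tau$. Condition (9) is unchanged when $d$ is replaced by $-d$. So $d$ or $-d$ fits a type.

After decreasing $p_0$, we also have

$$\Pr(\|\theta d\|<\varepsilon_u/2)\ge p_0\qquad\text{for all }u\in U_0.\tag{10}$$

To see this, cut $\mathbb T^K$ into a constant number $C$ of cells of diameter less than $\varepsilon_u/2$. For independent uniform $\theta'$ and $\theta''$, the points $\theta'd$ and $\theta''d$ share a cell with probability at least $1/C$, and $\theta'-\theta''$ is uniform.

*Step 2: test functions.* Let $B(v,\varepsilon)$ denote an open ball in $\mathbb T^K$. For each $u\in U_0$ and $v\in\{0,u\}$, fix a real trigonometric polynomial $\psi$ with
$$\mathbf 1_{B(v,\varepsilon_u/2)}-p_0/2\ \le\ \psi\ \le\ \mathbf 1_{B(v,\varepsilon_u)}.$$
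To obtain one, take a continuous function between the two indicators, subtract $p_0/4$, and approximate uniformly within $p_0/4$. Let $\Xi\subseteq\mathbb Z^K$ consist of the unit vectors and the frequencies of these finitely many polynomials. It does not depend on $g$. Set $g=2|\Xi|$.

*Step 3: a sunflower.* The lemma of Erdős and Rado (1960) states that among more than $k!(t-1)^k$ distinct $k$-sets there are $t$ whose pairwise intersections all coincide. Apply it to the sets $\{(\xi,\xi^\top y):\xi\in\Xi\}$, $y\in Y$. We obtain $Y'\subseteq Y$ of size $\Omega(|Y|^{1/|\Xi|})$ on which each form $\xi\in\Xi$ is constant or injective.

For each pair of elements of $Y'$, one of the two differences fits a type. By averaging, there are $y\in Y'$, a type $\tau$, and a set $D\subseteq Y'-y$ of size $\Omega(|Y|^{1/|\Xi|})$ whose members all fit $\tau$. Each $\xi\in\Xi$ is identically zero or injective on $D$.

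*Step 4: a second moment.* Fix a type $\tau'$ and a nonempty set $D'\subseteq D$. Say that $d$ *passes* if $\|\theta d-v^{\tau,\tau'}\|<\varepsilon_{\tau'}$, and let $\psi$ be the test function of this ball. The number of members of $D'$ that pass is at least $X=\sum_{d\in D'}\psi(\theta d)$. By (9) or (10), $\mathbb EX\ge p_0|D'|/2$.

The variables $\psi(\theta d)$ and $\psi(\theta d')$ are uncorrelated unless $\xi^\top d=\xi'^\top d'\ne0$ for some $\xi,\xi'\in\Xi$. For given $d$, this happens for at most $|\Xi|^2$ vectors $d'$. Since $|\psi|\le1$, we get $\operatorname{Var}X\le|\Xi|^2|D'|$. By Chebyshev's inequality, the probability that fewer than $p_0|D'|/4$ members pass is $O(1/|D'|)$.

*Step 5: amplification.* Start with $D'=D$ and reveal the numbers $\theta_{\tau',k}$ one at a time. If at least $p_0|D'|/4$ members of $D'$ pass, keep only those. Otherwise record a failure and leave $D'$ unchanged.

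There are $O(1)$ rounds, so $D'$ stays nonempty and of size $\Omega(|D|)$. Each round fails with conditional probability $O(1/|D|)$. Hence more than $g$ rounds fail with probability $O(|D|^{-g-1})=O(|Y|^{-2})$. If at most $g$ rounds fail, every remaining vector is pure, and $y$ is not isolated. □

## 5. Hard instances

We may assume that $n=Kq$. For other $n$, duplicate some columns and pass to the face where the new variables vanish. Index the variables by pairs $(i,z)\in[K]\times\{0,\dots,q-1\}$, and let $G_i$ be the set of pairs with first entry $i$.

On $\{0,\dots,q-1\}^K$ the map $y\mapsto Hy$ takes $O(q^r)$ values. So some fibre $\mathcal C=\{y:Hy=h_0\}$ in this box has

$$|\mathcal C|=\Omega(q^{K-r}).\tag{11}$$

For $y\in\mathcal C$, let $T_y=\{(i,y_i):i\in[K]\}$. Attach to $(i,z)$ the integer vector $K(e_i,zHe_i)-(\mathbf 1,h_0)$. These vectors sum to zero over a $K$-set $T$ iff $T=T_y$ for some $y\in\mathcal C$. Reading their entries as digits in a large enough base of order $q$, we obtain integers $\ell_j$, polynomially bounded in $q$, such that
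$$\ell(T)=0\iff T\in\{T_y:y\in\mathcal C\}\qquad\text{for all $K$-sets }T.$$

Let $\sigma(d)=\sum_iq^{i-1}d_i$. If $d\ne0$ is an integer vector with all $|d_i|<q$, then $\sigma(d)$ is a nonzero integer with the sign of the last nonzero coordinate of $d$.

Let $1/\eta$ be a sufficiently large fixed power of $q$. The notation $O^*(\cdot)$ hides a factor that is polynomial in $q$ and independent of $\eta$.

For $m=1$, the instance is the row $x(N)+\eta\,\ell^\top x\ge K$. For $m\ge2$, put
$$E=Kq^K,\qquad\kappa=2mE,\qquad\alpha_{(i,z)}=q^{i-1}z+4mE\,\ell_{(i,z)},\qquad w=(1,\dots,1,1-m)\in\mathbb Z^m,$$
and take the rows

$$x(N)+x(G_l)+\eta\,w_l\,\alpha^\top x\ \ge\ K+1-(m+1)\eta\kappa,\qquad l\in[m].\tag{12}$$

After multiplication by $1/\eta$, all data are positive integers bounded by a polynomial in $n$.

**Proposition 8.** *The polytope $P$ has a face $Q=\operatorname{conv}\{x^y:y\in\mathcal C\}$, where $x^y$ has support $T_y$ and, for some $\lambda_y=\sigma(y)+O^*(\eta)$,*
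$$x^y(G_i)=1\quad(i>f),\qquad x^y(G_l)=1-\eta(\kappa+w_l\lambda_y)\quad(l\le f).$$

**Proof.** For $m=1$, take the face on which the row and $x(N)\le K$ are tight. Its points in $S$ are the vectors $\chi^{T_y}$.

Let $m\ge2$. Every $x\in S$ has $x(N)\le K$, so (12) gives $x(G_l)\ge1-O^*(\eta)>0$ for $l\le m$. Hence

$$x(G_{m+1}\cup\dots\cup G_K)\le K-m\tag{13}$$

is valid. It is a generalized critical-set inequality for the sum of the rows. Let $Q$ be the face on which (12) and (13) are tight, and let $x\in S\cap Q$. Its support $T$ consists of $K-m$ coordinates equal to 1 and one coordinate in each of $G_1,\dots,G_m$.

Since $\sum_lw_l=0$, adding the rows gives $x(N)=K-m\eta\kappa$. Therefore

$$x(G_l)=1-\eta(\kappa+w_l\,\alpha^\top x),\qquad l\in[m].\tag{14}$$

The bounds $x(G_1)\le1$ and $x(G_m)\le1$ yield $|\alpha^\top x|\le\kappa$. By (14), $\alpha^\top x=\alpha(T)+O^*(\eta)$, so $|\alpha(T)|<3mE$. But $\ell(T)\ne0$ would give $|\alpha(T)|\ge4mE-E\ge3mE$. Hence $T=T_y$ for some $y\in\mathcal C$.

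Conversely, fix $y\in\mathcal C$, so that $\alpha(T_y)=\sigma(y)\in[0,E-1]$. On the support $T_y$, with (13) tight, the system (14) reduces to one equation for $\lambda=\alpha^\top x$:
$$\lambda=\sigma(y)-\eta\sum_{l\le m}\alpha_{(l,y_l)}(\kappa+w_l\lambda).$$
It has a unique solution $\lambda_y=\sigma(y)+O^*(\eta)$. Since $|w_l\lambda_y|<\kappa$, the values (14) lie in $(0,1)$. The resulting point makes (12) tight and belongs to $S\cap Q$. □

The fractional coordinates of $x^y$ carry information about the whole vector $y$. Through them, a linear function can multiply the indicator of a mixed piece by $\sigma(y)$, up to a small error. The next proof rests on this.

**Proposition 9.** *There is $\rho\ge1$, polynomial in $q$ and independent of $\eta$, with the following property. For every outcome of the draw and every $y\in\mathcal C$, some affine function $F$ satisfies:*

(i) $0\le F(x^{y'})\le\rho/\eta$ *for all* $y'\in\mathcal C$;

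(ii) $F(x^y)\ge1$;

(iii) $F(x^{y'})\le\rho\eta$ *whenever $y'-y$ is pure.*

**Proof.** Let $p=(\tau,I)$ range over all types and their pieces, with triples $(\delta_p,\gamma_p,\omega_p)$ from Definition 2. Let $N_p$ be the set of variables $(i,z)$ such that $i\in I$ and $(i,z-y_i)$ has label $\tau$. Let $N_0$ be the set of variables $(i,z)$ such that $z\ne y_i$ and $(i,z-y_i)$ has no label. Define
$$\chi_p(x)=x(N_p\cap G_{\max I}),\qquad\beta_p(x)=\sum_{(i,z)\in N_p}q^{i-1}(z-y_i)\,x_{(i,z)}.$$
If $\gamma_p=1$, then $I$ is mixed, so $l=\min I\le f$. In that case define also
$$\mu_p(x)=\frac{(1-\eta\kappa)\chi_p(x)-x(N_p\cap G_l)}{\eta\,w_l}-\sigma(y)\chi_p(x).$$
Let
$$F_0=1-\sum_p(\omega_p\chi_p+\delta_p\beta_p)+\sum_{p:\,\gamma_p=1}(\mu_p-\beta_p).$$

Suppose that $d=y'-y$ is labelled. Call $p=(\tau,I)$ *present* if all coordinates of $d$ in $I$ have label $\tau$. If $p$ is not present, then by Proposition 6 none of them has, and the functions attached to $p$ vanish at $x^{y'}$. If $p$ is present, then Proposition 8 and $\max I>f$ give, at $x^{y'}$,
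$$\chi_p=1,\qquad\beta_p=\sigma(d_I)+O^*(\eta),\qquad\mu_p=\sigma(d)+O^*(\eta).$$

The present pieces partition $\operatorname{supp}(d)$, so there are at most two. For a present $p$, let $\bar p$ be the other one, and put $\gamma_{\bar p}=0$ if there is none. Up to an error $O^*(\eta)$, the value $F_0(x^{y'})$ is

$$1-\sum_{p\text{ present}}\omega_p+\sum_{p=(\tau,I)\text{ present}}(\gamma_{\bar p}-\delta_p)\,\sigma(d_I).\tag{15}$$

We claim that (15) is nonnegative. The integer $\sigma(d_I)$ has the sign of the piece, and $\delta_p=1$ exactly for negative pieces. So every term of the last sum is a nonnegative integer. As $\omega_p\le1$, the claim is clear if at most one piece is present, or if one of these terms is positive.

Otherwise two pieces are present, with $\gamma_{\bar p}=\delta_p$ and $\gamma_p=\delta_{\bar p}$. There are three possibilities for their pairs $(\delta,\gamma)$.

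* They are $(0,1)$ and $(1,0)$. Then the weights $\omega$ are $1$ and $0$.
* Both are $(1,1)$. Then both weights are $\frac12$.
* Both are $(0,0)$. Then only an integral piece has nonzero weight, and at most one of the two is integral.

In each case the weights sum to at most 1, which proves the claim.

If $d$ is pure, the present pieces form one row of the table. In every row the weights sum to 1, and $\gamma_{\bar p}=\delta_p$ for each piece. So (15) equals zero.

Finally, $F_0(x^y)=1$, and $F_0=O^*(1/\eta)$ on $Q$. The value $x^{y'}(N_0)$ is zero if $y'-y$ is labelled and at least $1/2$ otherwise. Hence
$$F=F_0+\rho_0\eta+(\rho_0/\eta)\,x(N_0)$$
satisfies (i)–(iii) for suitable $\rho_0$ and $\rho$, both polynomial in $q$ and independent of $\eta$, of $y$ and of the draw. □

**Proof of the lower bounds in Theorems 1 and 2.** Take $\eta<(\rho q^K)^{-3}$. By (4) applied to $Q$, there are $R\le\operatorname{xc}(P)+1$ nonnegative functions $\varphi_1,\dots,\varphi_R$ on $\mathcal C$ that generate all the functions $y'\mapsto F(x^{y'})$ of Proposition 9. Scale each $\varphi_\nu$ to have maximum 1. We may assume that $R\le q^K$, since otherwise we are done. Consider the $2R$ sets
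$$\{y:\eta^{2/3}<\varphi_\nu(y)\le1\},\qquad\{y:\eta^{4/3}<\varphi_\nu(y)\le\eta^{2/3}\},\qquad\nu\in[R].$$
They do not depend on the draw.

Fix an outcome of the draw and $y\in\mathcal C$. Write the function of Proposition 9 as $\sum_\nu t_\nu\varphi_\nu$ with $t_\nu\ge0$. By (i), $t_\nu\le\rho/\eta$. By (ii), some $\nu$ has $t_\nu\varphi_\nu(y)\ge1/R$. For this $\nu$,
$$\varphi_\nu(y)\ge\frac{\eta}{\rho R}>\eta^{4/3}.$$
If $y'-y$ is pure, then (iii) gives
$$\varphi_\nu(y')\le\rho R\,\eta\,\varphi_\nu(y)<\eta^{2/3}\varphi_\nu(y).$$
So $y$ is isolated in one of the $2R$ sets.

This holds for every $y$ and every outcome. Taking expectations and using Proposition 7, we obtain $|\mathcal C|=O(R)$. By (7) and (11),
$$\operatorname{xc}(P)=\Omega(q^{K-r})=\Omega\big(n^{\lceil(K+f)/2\rceil}\big).\qquad\square$$

**Corollary 1.** *Let $m\ge2$ and $K\ge3m+2$. For the instances (12), the relaxation $P_1\cap\dots\cap P_m$ given by all single-row inequalities has extension complexity at most $n^{\lceil K/2\rceil+o(1)}$. Every polyhedron $P'$ with $P=P'\cap P_1\cap\dots\cap P_m$ has $\operatorname{xc}(P')=\Omega(n^{\lceil(K+m)/2\rceil})$.*

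**Proof.** Extension complexity is subadditive under intersection. Apply Theorem 2 to each $P_i$ and Theorem 1 to $P$, and note that $\lceil K/2\rceil<\lceil(K+m)/2\rceil$. □

**Example 2.** Let $m=2$ and $K=8$, with polynomially bounded integer data. There are $\Theta(n^8)$ supports. Formulations of size $n^{4+o(1)}$ describe $P_1$, $P_2$ and the hull of the binary solutions. The worst-case size for $P$ is $n^{5+o(1)}$.

## 6. Conclusions and further research

For fixed $K\ge2$ and polynomially bounded integer data, the single-row polytope of Bienstock and of Kozyreff and de Farias has worst-case extension complexity $n^{\lceil K/2\rceil+o(1)}$. For fixed $m\ge2$ and $K\ge3m+2$, the exponent of the full hull is $\lceil(K+m)/2\rceil$. It stays the same when every single-row cut is supplied free of charge. These results concern exact descriptions, which must serve objectives of arbitrary sign. They do not bound the running time of branch-and-cut on a given objective.

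Three questions remain open. The first is the exponent when $K$ is small compared with $m$, since Proposition 5 needs $K\le3r$. The second is whether the factor $\log(a_{\max}+2)$ in Theorem 2 can be dropped for even $K$. For odd $K$, Proposition 2 already removes it. The third is the dependence on $K$ and $m$ of the constants in Section 4, which we have not estimated.

## References

Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM, 42*, 844–856.

Avis, D., & Tiwary, H. R. (2015). On the extension complexity of combinatorial polytopes. *Mathematical Programming, 153*, 95–115.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM, 23*, 214–229.

Bienstock, D. (1996). Computational study of a family of mixed-integer quadratic programming problems. *Mathematical Programming, 74*, 121–140.

Brakensiek, J., Gopi, S., & Makam, V. (2022). Lower bounds for maximally recoverable tensor codes and higher order MDS codes. *IEEE Transactions on Information Theory, 68*, 7125–7140.

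de Farias, I. R., Jr., & Nemhauser, G. L. (2003). A polyhedral study of the cardinality constrained knapsack problem. *Mathematical Programming, 96*, 439–467.

Erdős, P. (1965). Extremal problems in number theory. *Proceedings of Symposia in Pure Mathematics, 8*, 181–189.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society, 35*, 85–90.

Erickson, J. (1999). Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, Article 8.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM, 62*, Article 17.

Gajarský, J., Hliněný, P., & Tiwary, H. R. (2018). Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics, 248*, 56–67.

Horowitz, E., & Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *Journal of the ACM, 21*, 277–292.

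Kim, J., Tawarmalani, M., & Richard, J.-P. P. (2019). On cutting planes for cardinality-constrained linear programs. *Mathematical Programming, 178*, 417–448.

Kozyreff, E., & de Farias, I. R., Jr. (2015). A note on critical-set and lifted surrogate inequalities for cardinality-constrained linear programs. *Computers & Industrial Engineering, 82*, 1–7.

Pelleriti, N., & Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pokutta, S., & Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters, 41*, 347–350.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
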